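# Separable yet Pseudorandom: The Optimal Trade-off between Data Separability and Data Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A split neural network sends a hidden representation of each input to an untrusted server. We determine how well separated these representations can be when one public, deterministic encoder must protect every sufficiently uncertain data distribution. Let $\delta$ be the worst factor by which a 1-Lipschitz encoder shrinks a distance, and let $\rho$ be the uncertainty of the data per coordinate. In the cryptographic range, the best possible number of bits of security is $\rho^2/\delta^2$, up to logarithmic factors. The attack is unconditional. The matching encoder is a constant-depth ReLU network, and it is secure under the exponential hardness of Learning with Errors (LWE). In the random oracle model we also cover data on low-dimensional manifolds, where negligible leakage is possible if and only if $\delta=o(\rho/\sqrt{\log d})$ in dimension $d$.

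## 1 Introduction

In distributed inference, a user applies the first layers $h$ of a network to a private input $x$ and sends $h(x)$ to a server. The server knows $h$ and may try to recover $x$.

Li, Huang, Peng, Song and Li [LHP+20] proposed to control this risk through the *separability* of the representations. Their MixCon experiments found settings in which representations remain distinct while a particular inversion attack degrades. They also proved that approximate inversion of two-layer ReLU networks is hard in the worst case. That theorem concerns specially chosen targets, and it does not relate hardness to separability.

Later guarantees for instance encoders rely on noise or on discarded information [MGKS23, HLM26]. They are vacuous for a deterministic encoder that separates all inputs, because its output determines its input.

This leaves two questions. Can a public encoder keep all inputs apart and still protect data whose distribution it does not know? If so, how much separability does a given level of security cost?

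We answer both questions. Our contributions are the following.

- We give an attack on every encoder of separability $\delta$. It evaluates the encoder once and has advantage about $\exp(-O(\rho^2/\delta^2))$.
- We construct a constant-depth ReLU encoder with $\lambda$ bits of security and separability $\Omega(\rho/(\sqrt\lambda\log\lambda))$, assuming LWE is exponentially hard. This is optimal up to the factor $\log\lambda$. An attacker cannot noticeably improve on guessing the mean of the data.
- We give a random oracle encoder that only requires two independent data points to be rarely close. It matches the attack with no logarithmic loss, and it stays secure when noisy copies of one input are encoded.

Section 2 sets up the problem. Section 3 states the results and describes the ReLU encoder, and Section 4 discusses limitations. Related work and proofs are in the Appendix.

## 2 Preliminary

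**Distributed inference.** Inputs lie in $[0,1]^d$. An encoder $h:[0,1]^d\to\mathbb R^m$ is drawn once from an *encoder family* and published. The user holds no secret and adds no noise. A *source* is a random input $X$ that is independent of $h$.

**Threat model.** The attacker is a randomized circuit. It knows the data distribution, all weights of $h$, and the transmitted representation $h(X)$.

**Problem formulation.** We use entropic security [DS05], the usual requirement for public deterministic maps.

**Definition 2.1 (Hiding).** A family is $(T,\eta)$-*hiding* for a class of sources if, for all $X,X'$ in the class, circuits of size $T$ distinguish $(h,h(X))$ from $(h,h(X'))$ with advantage at most $\eta$. It has $\lambda$ *bits of security* if it is $(2^\lambda,2^{-\lambda})$-hiding.

An attacker can test any guess, so the data must be uncertain. We consider two forms of uncertainty. Write $\lfloor\cdot\rfloor$ and $\{\cdot\}$ for coordinatewise integer and fractional parts.

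**Definition 2.2 (Sources).**

1. Let $N\ge1$ and $1\le\kappa\le d/3$ be integers. A source $X$ is in $\mathcal E(N,\kappa)$ if no function of $\{NX\}$ equals $\lfloor NX\rfloor$ with probability above $2^{-\kappa}$. The *radius* of this class is $\rho=\sqrt{\kappa/d}\,/N$.
2. A source $X$ is in $\mathcal S(\rho,\kappa)$ if $\Pr[\|X-X'\|\le\rho\sqrt d]\le2^{-\kappa}$ for an independent copy $X'$.

The first class contains every distribution of min-entropy $\kappa$ on images with gray levels $0,1/N,\dots,1$. It also covers continuous data. If $X$ has density at most $\sigma^{-d}$, then $X\in\mathcal E(\lceil2/\sigma\rceil,\lfloor d/3\rfloor)$, because a guess succeeds on a set of volume at most $N^{-d}$. The radius is then $\Theta(\sigma)$. The second class also contains continuous distributions on manifolds of dimension $O(\kappa)$. Neither class assumes independent coordinates.

Hiding rules out the recovery of any attribute.

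**Fact 2.3.** Let $X$ lie in either class with parameter $\kappa$, and let the family be $(T,\eta)$-hiding for the same class with parameter $\lfloor\kappa/2\rfloor$. For every $\phi:[0,1]^d\to[0,1]$ and every size-$T$ circuit $\mathcal A$ with a one-bit output,
$$|\mathrm{Cov}(\mathcal A(h,h(X)),\phi(X))|\le\eta':=\eta+2^{-\kappa/4}.$$

*Proof.* Replace $\phi(X)$ by a random bit with that conditional mean. If one of its values has probability below $2^{-\kappa/4}$, the bound is immediate. Otherwise both conditional laws of $X$ lie in the class with parameter $\lfloor\kappa/2\rfloor$, and hiding applies. ∎

Take $\phi(x)=x_i$, and randomly round the $i$-th coordinate of a reconstruction $\hat x\in[0,1]^d$ to a bit. This gives
$$\mathbb E\|\hat x-X\|^2\ge\mathbb E\|X-\mathbb EX\|^2-2d\eta'.$$

## 3 The Trade-off between Separability and Data Recovery

### 3.1 Separability determines the best possible security

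Rescaling an encoder does not affect its security, so we measure separability relative to the Lipschitz constant.

**Definition 3.1 (Data separability).** An encoder is $\delta$-*separating* if
$$\delta\|x-y\|\le\|h(x)-h(y)\|\le\|x-y\|\qquad\text{for all }x,y\in[0,1]^d.$$

**High separability implies leakage.** The first result needs no assumption and holds for every architecture.

**Theorem 3.2 (Informal).** Every $\delta$-separating family can be attacked, on sources of radius $\rho$, with advantage $\Omega(\delta^2)\exp(-O(\rho^2/\delta^2))$.

**Slightly lower separability allows pseudorandom representations.** For the converse we use LWE [Reg09], which is defined in Appendix C.1. The following hypothesis is consistent with the best known attacks.

**Hypothesis 3.3 (Exponential hardness of LWE).** For every $A$ there is $c_0>0$ such that, for all large $n$, all $k\le n^A$ and all prime powers $q\le n^A$, circuits of size $2^{c_0n}$ have advantage at most $2^{-c_0n}$ on $\mathsf{LWE}(n,k,q)$.

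**Theorem 3.4 (Informal).** Under Hypothesis 3.3, there are constant-depth ReLU encoders of size $d\cdot\mathrm{poly}(\lambda)$ with separability $\Omega(\rho/(\sqrt\lambda\log\lambda))$ and $\lambda$ bits of security on $\mathcal E(N,\kappa)$. The outputs may be sent with any prescribed precision of $\mathrm{poly}(\lambda)$ bits.

Together these theorems locate the sweet spot.

**Corollary 3.5.** Assume Hypothesis 3.3. Let $\lambda=\omega(\log d)$, $\rho\ge\lambda^{-O(1)}$ and $\kappa=\omega(\lambda\log^2\lambda)$, and send outputs with $\lambda$ bits of precision. The best separability $\delta^*$ of a polynomial-size family with $\lambda$ bits of security on $\mathcal E(N,\kappa)$ satisfies
$$\Omega\Big(\frac{\rho}{\sqrt\lambda\log\lambda}\Big)\le\delta^*\le O\Big(\frac{\rho}{\sqrt\lambda}\Big).$$

**Data on manifolds.** With a random oracle, the same law holds for the second class, even when $\kappa$ is barely superlogarithmic.

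**Theorem 3.6 (Informal).** Let $1/d\le\rho\le1/4$ and $\omega(\log d)\le\kappa\le d/7$. In the random oracle model, an efficient $\delta$-separating family with negligible leakage on $\mathcal S(\rho,\kappa)$ exists if and only if $\delta=o(\rho/\sqrt{\log d})$.

### 3.2 The encoder

We split the coordinates uniformly at random into ordered blocks $B$ of size $k$, and encode each $u=Nx_B$ separately. Up to logarithms, $k$ is $\lambda d/\kappa$.

A natural attempt is to hash the grid points near $u$ and interpolate. The interpolation weights are steep, however, and this loses a polynomial factor in $k$. We instead use a hash that is a *rounded linear function*. Its linear part extends off the grid at no cost, so only the tiny rounding error has to be interpolated.

**Grids and weights.** For $t=0,\dots,k$, let
$$z^t(u)=\Big\lfloor u+\frac{t}{k+1}\mathbf 1\Big\rfloor,\qquad g_t(u)=\mathrm{ReLU}\Big(1-\sum_{i=1}^k\mathrm{ReLU}\Big(2-4(k+1)\Big|u_i+\frac t{k+1}\Big|_{\mathbb T}\Big)\Big),$$
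where $|\cdot|_{\mathbb T}$ is the distance to the nearest integer. The function $g_t$ vanishes near every discontinuity of $z^t$.

For each $i$, at most one $t$ has $|u_i+t/(k+1)|_{\mathbb T}<1/(2(k+1))$. Hence **some $g_t(u)$ equals 1**. Put
$$w_t=\min(1,g_0+\dots+g_t)-\min(1,g_0+\dots+g_{t-1}).$$
Then $0\le w_t\le g_t$ and $\sum_tw_t=1$.

**Rows.** Let $p$ be a large prime and $q=p^4$. A *row* is a uniform pair $(a,c)\in\mathbb Z_q^k\times\mathbb Z_q$, represented by integers in $(-q/2,q/2)$. It assigns to $z\in\mathbb Z^k$ a digit and a remainder:
$$\mathrm{dig}(z)=\Big\lfloor p\Big\{\frac{\langle a,z\rangle+c}{q}\Big\}\Big\rfloor,\qquad \mathrm{rem}(z)=\Big\{p\,\frac{\langle a,z\rangle+c}{q}\Big\}.$$

**Phases.** A phase uses one main row $(a,c)$ and $(k+1)J$ further rows, whose digit functions we call $\mathrm{dig}_{t,j}$. It is
$$\varphi(u)=\frac{\langle a,u\rangle+c}{q}-\frac1p\sum_{t}w_t(u)\,\mathrm{rem}(z^t)+\frac1p\sum_tg_t(u)\sum_{j=1}^Jp^{-j}\,\mathrm{dig}_{t,j}(z^t).\tag{1}$$
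The first term provides separability. The second removes the low-order digits that would make inversion easy. The third replaces them by pseudorandom digits, which also hide the position of $u$ inside its grid cell.

Each block has $k^4$ phases, and all rows are independent. For each phase, $h$ outputs the two numbers
$$\frac{c_1}{Nk^2}\big(|\varphi(u)|_{\mathbb T},\ |\varphi(u)+1/4|_{\mathbb T}\big),\tag{2}$$
where $c_1$ is a small absolute constant.

## 4 Discussion and Conclusion

Separability controls the best achievable protection against data recovery, as [LHP+20] suggested. The price of $\lambda$ bits of security is separability about $\rho/\sqrt\lambda$, and a constant-depth ReLU network attains it without knowing the data distribution.

The utility that we guarantee is geometric: distinct inputs stay apart and close inputs stay close. By Fact 2.3, a hiding encoder also hides the class label. A label or other short task output must therefore be sent alongside the representation. Conditioning on it only reduces $\kappa$, so the representation reveals nothing further.

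Several questions remain open.

- Corollary 3.5 has a gap of $\log\lambda$, and we do not construct encoders for $\lambda<\log d$.
- Theorem 3.4 fixes the output precision before the encoder is drawn, and it does not cover near-duplicate inputs.
- Theorem 3.6 has neither of these restrictions, but we do not know how to remove its oracle.

---

**Roadmap of Appendix.** Section A reviews earlier work. Section B proves the attack. Section C analyzes the ReLU encoder, and Section D treats the random oracle model.

## A Related Work

### A.1 Hardness of neural network inversion

Worst-case hardness of exact and approximate inversion is shown in [LJDD19, LHP+20, KH23]. Average-case hardness has been obtained by building a one-way function into a generative model [PR22, GJP+24]. Those results concern a particular input distribution. Bogdanov, Rosen and Vafa [BRV26] study the hardness of finding near-collisions in compressing networks. Our encoders have no collisions.

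### A.2 Data security

Carlini et al. [CDG+21] prove barriers to private learning by instance encoding. Maeng et al. [MGKS23] bound the reconstruction error for noisy encoders. Hwang, Li and Maeng [HLM26] extend this to deterministic encoders, but their noise-free bound is zero when the Jacobian has full column rank.

Deterministic encryption [BFO08] hides high-entropy inputs without preserving their geometry. Fuzzy extractors [DORS08, CFP+16, FRS16] tolerate errors up to a fixed distance, and pseudoentropic isometries [ABC+18] preserve discrete metrics. Our class $\mathcal S$ is a form of the fuzzy min-entropy condition of [FRS16]. Section D can be viewed as a smooth version of the sample-then-lock method of [CFP+16].

### A.3 Techniques

Rounded linear hashing is due to [BPR12]. The switch to lossy rows comes from [GKPV10], and the row-by-row hybrid comes from [AKPW13]. Random blocks retain entropy for the same reason as in local extractors [Vad04, BG13].

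If both the data and the separability requirement are confined to a grid, our construction is close to a combination of these tools. The new steps are the interpolation (1), which loses only a constant in separability and protects off-grid data, and the control of leakage across blocks in Lemma C.6.

The first term of (1) is a random Fourier feature [RR07]. Periodic features with exponentially small noise can be inverted by lattice reduction [SZB21], which motivates the other two terms. The convexity argument in Section B follows the lower bound for locality-sensitive hashing in [OWZ14].

## B An attack on every separating encoder

**Theorem B.1 (Formal statement of Theorem 3.2).** Let $N,\kappa,\rho$ be as in Definition 2.2(1). Suppose $h$ is $\delta$-separating with probability at least $1/2$. Then there are two sources in $\mathcal E(N,\kappa)\cap\mathcal S(\rho/2,\kappa/2)$ that an attacker distinguishes, using one evaluation of $h$, with advantage at least
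$$\frac{\delta^2}{24}\exp(-36\rho^2/\delta^2).$$

*Proof.* **The sources.** Define $\pi:\mathbb Z_{2N}^d\to[0,1]^d$ by $\pi(y)_i=\min(y_i,2N-y_i)/N$. Take $y\in\mathbb Z_{2N}^d$ and $S\subseteq[d]$ with $|S|=3\kappa$. Let $X_{y,S}=\pi(y+\xi)$, where $\xi$ has independent Bernoulli$(1/4)$ entries on $S$ and is zero elsewhere.

This source lies on the grid and has min-entropy $3\kappa\log_2(4/3)\ge\kappa$. Two independent copies differ by $1/N$ in $\mathrm{Bin}(3\kappa,3/8)$ coordinates. By Hoeffding's inequality, this count is at most $\kappa/4$ with probability at most $2^{-\kappa/2}$. So $X_{y,S}$ lies in both classes.

**The attack.** To distinguish $X_{y,S}$ from $X_{y',S}$ given a representation $v$, draw a fresh $X'\sim X_{y,S}$. Accept with probability $\exp(-\|v-h(X')\|^2/d)$.

The Gaussian kernel is positive definite. Hence, for each $h$, there is a Euclidean-valued map $H$ on $\mathbb Z_{2N}^d$ with
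$$\langle H(y),H(y')\rangle=\exp(-\|h(\pi y)-h(\pi y')\|^2/d).$$
Let $W_\omega$ be the squared norm of its Fourier coefficient at the character $y\mapsto e^{\mathrm i\langle\omega,y\rangle}$. Averaged over uniform $y,y',S$, the gap in acceptance probabilities is
$$\Gamma(h)=\sum_{\omega\ne0}W_\omega\,\mathbb E_S\prod_{i\in S}\Big(1-\frac34\sin^2\frac{\omega_i}2\Big).$$
This is nonnegative for every $h$.

Now let $h$ be $\delta$-separating. Put $V=\sum_{\omega\neq0}W_\omega$ and $s(\omega)=\sum_i\sin^2(\omega_i/2)$. For $t\in[0,1]$ we have $t\le2(1-e^{-t})\le2t$, and each coordinate of $\pi(y)$ has variance at least $1/12$. Therefore
$$V=\frac12\mathbb E\|H(y)-H(y')\|^2\ge\frac{\delta^2}{12},\qquad\sum_\omega W_\omega s(\omega)=\frac14\sum_i\mathbb E\|H(y+e_i)-H(y)\|^2\le\frac1{2N^2}.$$
It follows that
$$\Gamma(h)\ge\sum_{\omega\ne0}W_\omega\,\mathbb E_S\exp\Big(-2\sum_{i\in S}\sin^2\frac{\omega_i}2\Big)\ge V\exp\Big(-\frac{6\kappa}{d}\cdot\frac1{2N^2V}\Big)\ge\frac{\delta^2}{12}e^{-36\rho^2/\delta^2}.$$
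The first step uses $1-3t/4\ge e^{-2t}$ on $[0,1]$. The second is Jensen's inequality over $S$ and over the weights $W_\omega/V$. The third uses the bound on $V$.

Finally, average over $h$ and fix the best $y,y',S$. ∎

## C Hardness of data recovery from LWE

### C.1 Preliminaries

Let $\chi$ be the discrete Gaussian of width $2\sqrt n$, conditioned on $[-n,n]$. The conditioning changes it by $2^{-\Omega(n)}$ in total variation.

**Definition C.1 (LWE).** The problem $\mathsf{LWE}(n,k,q)$ is to distinguish $(P,P^\top s+e)$ from $(P,a)$. Here $P\in\mathbb Z_q^{n\times k}$, $s\in\mathbb Z_q^n$ and $a\in\mathbb Z_q^k$ are uniform, and $e\sim\chi^k$.

Let $\mathrm{guess}(Z\mid Y)=\mathbb E_Y\max_z\Pr[Z=z\mid Y]$.

**Lemma C.2 ([DORS08]).**

1. Revealing a further variable with at most $L$ values multiplies $\mathrm{guess}(Z\mid Y)$ by at most $L$.
2. Let $H$ be an independent universal hash function with $q$ possible values. Then $(H,H(Z),Y)$ is within total variation distance $\frac12\sqrt{q\cdot\mathrm{guess}(Z\mid Y)}$ of $(H,U,Y)$, where $U$ is independent and uniform.

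### C.2 Our results

Write $[v]_b$ for $v$ with each coordinate rounded down to a multiple of $2^{-b}$. In the security statement, data points have rational coordinates with $\mathrm{poly}(d)$ bits, so that circuits can process them. The source need not be efficiently samplable. Separability holds on the whole real cube.

**Theorem C.3 (Formal statement of Theorem 3.4).** Assume Hypothesis 3.3. For every $A\ge1$ there is $C$ with the following property. Let $\rho$ be the radius of $\mathcal E(N,\kappa)$, and suppose
$$\lambda\ge\max(C,\log_2d),\qquad\max(1/\rho,\,b)\le\lambda^A,\qquad\kappa\ge C\lambda\log^2\lambda.$$
Then there is an efficiently samplable encoder family such that:

- **Architecture.** Each $h$ is a ReLU network of absolute constant depth and size at most $d\lambda^C$.
- **Separability.** With probability at least $1-2^{-\lambda}$, the encoder is $\rho/(C\sqrt\lambda\log\lambda)$-separating.
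- **Security.** There is a random string $U$, independent of $h$, such that for every $X\in\mathcal E(N,\kappa)$, circuits of size $2^\lambda$ distinguish $(h,[h(X)]_b)$ from $(h,U)$ with advantage at most $2^{-\lambda-1}$.

We use the encoder of Section 3.2. Choose constants $C_0,C_1,C_2$ in this order, each sufficiently large, and set
$$n=\lceil C_2\lambda\rceil,\qquad\tau=\Big\lfloor\frac{\kappa}{C_0\log n}\Big\rfloor,\qquad k=\Big\lceil C_1\frac d\kappa\,n\log^2n\Big\rceil,\qquad J=b+n.$$
Let $p$ be a prime in $[4k^5NJ,\,8k^5NJ]$, let $q=p^4$, and put $Q=q^n$. Each block has at most $p$ rows.

We have $n\le k\le d$. Pad the input with zeros so that $k$ divides $d$, which at most doubles $d$.

Since $N\le1/\rho$ and $d/\kappa\le1/\rho^2$, we have $q\le n^{A'}$ for large $n$, where $A'$ depends only on $A$. The constants can therefore be chosen so that
$$\Big(\frac{ed(N+1)}\tau\Big)^\tau\le2^{\kappa/4},\qquad\frac{\tau k}d\ge6\ln Q,\qquad\kappa\ge14\,\frac dk\log_2Q.\tag{3}$$

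### C.3 Architecture and separability

**Lemma C.4.** The map $h$ is computed exactly by a ReLU network of constant depth and size $d\cdot\mathrm{poly}(n)$.

*Proof.* On an interval of length $\mathrm{poly}(n)$, one hidden layer of size $\mathrm{poly}(n)$ computes $|\cdot|_{\mathbb T}$. This handles $g_t$, $w_t$ and (2).

Replace the floor in $z^t$ by a continuous piecewise linear staircase that is exact at distance at least $1/(4(k+1))$ from the integers. The resulting vector $\tilde z^t$ equals $z^t$ whenever $g_t>0$.

Each product in (1) has the form $w\cdot F(\langle a,z^t\rangle)$, where $0\le w\le g_t$ and $F$ is defined on $\mathrm{poly}(n)$ integers. This product equals
$$\sum_yF(y)\,\mathrm{ReLU}\big(w-|\langle a,\tilde z^t\rangle-y|\big).$$
Indeed, all terms vanish if $w=0$. If $w>0$, only the term $y=\langle a,z^t\rangle$ survives. ∎

**Lemma C.5.** With probability $1-d\,e^{-\Omega(k^2)}$, all $x,x'\in[0,1]^d$ satisfy
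$$\|h(x)-h(x')\|^2=\Theta(c_1^2)\sum_B\min\big(\|x_B-x'_B\|^2,\,N^{-2}\big).$$
In particular, $h$ is $\Omega(1/(N\sqrt k))$-separating when $c_1$ is small enough.

*Proof.* Fix a block and let $v=u-u'\in[-N,N]^k$. For each main row, add uniform noise from $[-\frac1{2q},\frac1{2q}]^k$ to $a/q$. The result $\alpha$ is uniform on $[-\frac12,\frac12]^k$.

Since $|\sin(\pi t)/(\pi t)|\le e^{-\min(t^2,1)}$, we have
$$\mathbb E\cos(2\pi\langle\alpha,v\rangle)=\prod_i\frac{\sin\pi v_i}{\pi v_i}\le e^{-\min(\|v\|^2,1)}.$$
Also $1-\cos2\pi t\le2\pi^2|t|_{\mathbb T}^2$ and $\mathbb E\langle\alpha,v\rangle^2=\|v\|^2/12$. Hence
$$Z(v)=|\langle\alpha,v\rangle|^2_{\mathbb T}\,/\min(\|v\|^2,1)$$
has expectation $\Theta(1)$.

The function $Z$ is at most $k$. It is scale invariant for $\|v\|\le k^{-1/2}$, and it is $\mathrm{poly}(k)$-Lipschitz for $\|v\|\ge k^{-1/2}$. Apply Hoeffding's inequality on a net of size $e^{O(k\log k)}$. Except with probability $e^{-\Omega(k^2)}$, the average of $Z(v)$ over the $k^4$ main rows is $\Theta(1)$ for all $v\ne0$.

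The weights $g_t,w_t$ are $O(k^{2.5})$-Lipschitz, and they vanish near the jumps of $z^t$. So the last two terms of (1) are $O(k^{3.5}/p)$-Lipschitz. Since $\|v\|\le N\sqrt k$,
$$|\varphi(u)-\varphi(u')-\langle\alpha,v\rangle|=O(k^{3.5}/p)\|v\|=O(1/k)\min(\|v\|,1).$$

The map $t\mapsto(|t|_{\mathbb T},|t+1/4|_{\mathbb T})$ traverses the boundary of a square at constant speed. It therefore preserves distances on $\mathbb R/\mathbb Z$ up to absolute constants. Summing over blocks proves the formula. The last claim follows from $\|x_B-x'_B\|\le\sqrt k$. ∎

### C.4 Security

Put $z=\lfloor NX\rfloor$ and $f=\{NX\}$. In block $B$ we have $z^t=z_B+\Delta^t$, where $\Delta^0=0$. The vectors $\Delta^t$ and the weights $g_t,w_t$ depend only on $f_B$.

The *value* of a row of block $B$ is $y=\langle a,z_B\rangle+c\in\mathbb Z_q$. Its *record* is the list of its digits on the $k+1$ grids:
$$\mathrm{rec}(y)=\Big(\Big\lfloor p\Big\{\frac{y+\langle a,\Delta^t\rangle}q\Big\}\Big\rfloor\Big)_{t=0}^k.$$
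We will show that the records look as if all values were independent and uniform.

Give each block an independent uniform matrix $P_B\in\mathbb Z_q^{n\times k}$. A *lossy row* of that block has $a=P_B^\top s+e$, with fresh $s,e$ as in Definition C.1, and a uniform $c$. We call $P_Bz_B$ the *digest* of the block.

**Lemma C.6.** Fix a block $B^*$, and give each block at most $p$ lossy rows. Let $\mathcal V$ consist of the partition, $f$, these rows and their records. Then
$$\mathrm{guess}(z_{B^*}\mid\mathcal V)\le2/Q+2^{1-n}.$$

The view may be far longer than $z_{B^*}$, so the lemma does not follow from Lemma C.2(1) alone.

*Proof.* **Step 1: most records depend only on the digest.** The value of a lossy row is
$$y=y'+\langle e,z_B\rangle,\qquad y'=\langle s,P_Bz_B\rangle+c,$$
and $|\langle e,z_B\rangle|\le nkN$.

The function $\mathrm{rec}$ changes at no more than $(k+1)p$ places on $\mathbb Z_q$. So it is constant on $[y'-nkN,\,y'+nkN]$ for all but $2nkN(k+1)p\le p^2$ choices of $y'$. Enlarge the exceptional set to a set $\Omega$ of size exactly $p^2$, by a fixed rule that depends only on $a$ and $f_B$.

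Call a row *exposed* if $y'\in\Omega$. An unexposed row has record $\mathrm{rec}(y')$. The shifts $c$ are independent and uniform, so rows are exposed independently with probability $p^{-2}$. For the same reason, the exposure pattern is independent of $X$, the partition, and all $P_B,s,e$.

**Step 2: few rows are exposed.** Call a pattern *good* if there is a set $\mathcal R$ of blocks such that:

- $B^*\notin\mathcal R$;
- the blocks in $\mathcal R$ contain at most $\tau$ coordinates in total;
- at most $n$ rows outside $\mathcal R$ are exposed.

If $d\le k^2$, there are at most $kp$ rows in all. More than $n$ are exposed with probability at most $(k/p)^n\le2^{-n}$. Otherwise we take $\mathcal R=\emptyset$.

If $d>k^2$, let $\mathcal R$ consist of the blocks other than $B^*$ that have an exposed row. Each block qualifies independently with probability at most $1/p$. By (3), $j=\lceil\tau/k\rceil\ge n$ and $d/\tau\le k$. Hence
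$$\Pr[|\mathcal R|\ge j]\le\big(ed/(p\tau)\big)^j\le2^{-n}.$$
The block $B^*$ has more than $n$ exposed rows with probability at most $p^{-n}$.

In both cases the pattern is good except with probability $2^{1-n}$. Fix a good pattern and its set $\mathcal R$.

**Step 3: simplify the view.** Give the guesser the following information:

- the partition, $f$, and all $P_B,s,e$;
- the entries of $z$ in the blocks of $\mathcal R$;
- all digests;
- $\langle e,z_B\rangle$ for each exposed row outside $\mathcal R$.

From this it can sample every $c$ with its correct conditional law, which is uniform subject to the pattern. It can then compute every record. So it can simulate $\mathcal V$.

The digest of $B^*$ and the last item together take at most $Q^2$ values. Remove them, and let $G$ be the resulting probability of guessing $z_{B^*}$. By Lemma C.2(1), it suffices to prove $G\le2Q^{-3}$.

**Step 4: the other digests do not help.** Let $Y$ consist of $f$ and the positions and values of the coordinates in $\mathcal R$. The positions are independent of $X$, so (3) gives
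$$\mathrm{guess}(z\mid Y)\le2^{-\kappa}(N+1)^\tau\le2^{-3\kappa/4}.$$
Let $z'$ be an independent copy of $z$ given $Y$. By (3), a Hamming ball of radius $\tau$ has at most $2^{\kappa/4}$ points. So $z$ and $z'$ differ in at most $\tau$ coordinates with probability at most $2^{-\kappa/2}$.

Given $Y,z,z'$, the partition of the remaining coordinates is uniform. If $z,z'$ differ in more than $\tau$ coordinates, they agree on any $j$ specified blocks outside $\mathcal R$ with probability at most
$$(1-\tau/d)^{jk}\le Q^{-6j}.$$

Let $\sigma$ list the digests of the $l\le d/k$ blocks outside $\mathcal R\cup\{B^*\}$. Conditioned on $Y$, the partition and the matrices, Cauchy–Schwarz gives
$$\sum_\sigma\max_v\Pr[\sigma,\,z_{B^*}=v]\le\Big(Q^l\sum_{\sigma,v}\Pr[\sigma,\,z_{B^*}=v]^2\Big)^{1/2}.$$

If $z_B\ne z'_B$, then some coordinate of their difference is a unit modulo $q$, because $p>N$. Their digests then agree with probability exactly $1/Q$. Let $I$ be the set of those $l$ blocks on which $z$ and $z'$ agree. We obtain
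$$
\begin{aligned}
G^2&\le\mathbb E\big[\mathbf 1(z_{B^*}=z'_{B^*})\,Q^{|I|}\big]\\
&\le2^{-\kappa/2}Q^l+\sum_{j=0}^l\binom lj Q^j\,Q^{-6(j+1)}\\
&\le Q^{-6}+Q^{-6}(1+Q^{-5})^l\\
&\le4Q^{-6}.
\end{aligned}
$$
The first step follows from the previous display and Jensen's inequality. The second separates near pairs from far pairs and sums over the possible sets $I$. The third uses (3). The last uses $l\le d\le Q^5$. ∎

Let $r\le dp$ be the total number of rows. Let $\epsilon_{\mathsf{LWE}}$ be the best advantage on $\mathsf{LWE}(n,k,q)$ of circuits of size $T+\mathrm{poly}(d)$.

**Lemma C.7.** A size-$T$ circuit that is given the partition, $f$ and all rows distinguishes the true records from the records of independent uniform values with advantage at most $2r^2\epsilon_{\mathsf{LWE}}+r2^{-\Omega(n)}$.

*Proof.* Order the rows. In hybrid $i$, the first $i$ records use true values and the others use uniform values. We compare hybrids $i-1$ and $i$.

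In both, replace the first $i-1$ rows by lossy rows, one at a time. Each replacement costs at most $\epsilon_{\mathsf{LWE}}$. Indeed, given a challenge $(P,a)$, the reduction takes $P$ as the matrix of the relevant block and generates all other rows itself. It has $X$ hardwired to a value that maximizes its advantage.

Row $i$ is still uniform. Let $B^*$ be its block. The map $z_{B^*}\mapsto\langle a,z_{B^*}\rangle+c$ is a universal hash function, again because $p>N$. By Lemmas C.6 and C.2(2), its value is $2^{-\Omega(n)}$-close to uniform, jointly with the row and $\mathcal V$.

All later rows and records can be generated from $\mathcal V$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem C.3.* Architecture and separability follow from Lemmas C.4 and C.5, because $N\sqrt k=O(\sqrt\lambda\log\lambda/\rho)$.

For security, rewrite (1) modulo 1 as
$$\varphi\equiv\frac{\langle a,f_B\rangle}q+\frac{\mathrm{dig}(z^0)}p-\frac1p\sum_tw_t\big(\mathrm{rem}(z^t)-\mathrm{rem}(z^0)\big)+\frac1p\sum_tg_t\sum_jp^{-j}\mathrm{dig}_{t,j}(z^t).\tag{4}$$
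The difference $\mathrm{rem}(z^t)-\mathrm{rem}(z^0)$ is the unique number in $(-1,1)$ that is congruent modulo $p$ to
$$p\langle a,\Delta^t\rangle/q-\mathrm{dig}(z^t)+\mathrm{dig}(z^0).$$
So $h(X)$ is efficiently computable from the partition, $f$, the rows and the records. By Lemma C.7, we may evaluate (4) with independent uniform row values instead.

Condition on the partition, $f$ and the rows. The phases are then independent. In one phase, adding $q/p$ to the value of the main row increments $\mathrm{dig}(z^0)$ modulo $p$ and changes no remainder. Thus $\mathrm{dig}(z^0)$ is uniform and independent of the remainders.

Choose $t$ with $g_t=1$. The digits $\mathrm{dig}_{t,1},\dots,\mathrm{dig}_{t,J}$ are uniform as well, and they are independent of each other and of all other terms. So $\varphi$ is a uniform multiple of $p^{-J-1}$ in $[0,1)$ plus an independent variable. It can therefore be coupled to within $p^{-J-1}$ of a uniform point of $\mathbb R/\mathbb Z$.

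Let $U$ be obtained by applying (2) to independent uniform phases and rounding to $b$ bits. Under the coupling, each rounded coordinate differs with probability $O(2^bp^{-J-1})\le2^{-n}$. The total advantage is at most
$$2r^2\epsilon_{\mathsf{LWE}}+O(r)\,2^{-\Omega(n)}.\tag{5}$$
The constant $c_0$ in Hypothesis 3.3 depends only on $A'$, and $d\le2^{\lambda+1}$. For large $C_2$, the reduction has size at most $2^{c_0n}$, and (5) is at most $2^{-\lambda-1}$. ∎

**Remark.** The bound (5) does not require exponential hardness. Suppose only that polynomial-size circuits have negligible advantage on LWE, and take $n=\lceil d^\epsilon\rceil$. For $\kappa\ge d^{2\epsilon}$ and $\rho\ge d^{-O(1)}$, this gives negligible leakage with separability $\Omega(\rho d^{-\epsilon})$.

*Proof of Corollary 3.5.* Theorem C.3 gives the lower bound on $\delta^*$. For the upper bound, a family with separability at least $12\rho/\sqrt\lambda$ satisfies Theorem B.1 with exactly this $\delta$. The attack has polynomial size and advantage at least $6\rho^2e^{-\lambda/4}/\lambda$. Rounding to $\lambda$ bits costs at most $\mathrm{poly}(d)2^{-\lambda}$, so the advantage still exceeds $2^{-\lambda}$. ∎

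## D Data on manifolds in the random oracle model

In this section the encoder and the attacker share an oracle with independent, real-valued random answers. The source is independent of the oracle. The attacker sees exact outputs and is limited only in its number of queries.

**Theorem D.1 (Formal statement of the construction in Theorem 3.6).** Let $1/d\le\rho\le1/4$ and $2\le R\le d$. There is an encoder family with output dimension $M=\mathrm{poly}(d)$, computable in expected polynomial time, such that:

- **Separability.** With probability $1-e^{-\Omega(d)}$, the encoder is $\Omega(\rho/(R\sqrt{\log d}))$-separating.
- **Security.** For all shifts $v_1,\dots,v_\ell$ that keep the inputs in the cube, an attacker with $T$ queries who sees $(h(X+v_j))_{j\le\ell}$ distinguishes any two sources in $\mathcal S(\rho,\kappa)$ with advantage at most
$$2\ell T\sqrt{M\big(2^{-\kappa}+d^{-\log_2R}\big)}.$$

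*Proof.* **Construction.** Put $k=\lceil\log_2d\rceil$, $\gamma=3R/(\rho\sqrt d)$, and $M=d^C$ for a large absolute constant $C$. Publish independent $k\times d$ standard Gaussian matrices $G_1,\dots,G_M$. Fix a smooth function $\psi$ supported in $[-1,1]$ with $\int\psi^2=1$.

On the query $(i,z)\in[M]\times\mathbb Z^k$, the oracle returns a unit-intensity Poisson process in $z+[0,1)^k$, with an independent uniform sign $\xi_c$ at each point $c$. Let $\Pi_i$ be the union of these processes over $z$. Define
$$F_i(x)=\sum_{c\in\Pi_i}\xi_c\prod_{l=1}^k\psi\big((\gamma G_ix-c)_l\big),\qquad h=\frac{c_2}{\gamma\sqrt{kM}}\,(F_1,\dots,F_M),$$
where $c_2$ is a small absolute constant. One evaluation uses at most $3^kM$ queries.

**Separability.** Campbell's formula and Plancherel's theorem give
$$\mathbb E\,F_i(x)F_i(y)=\beta(\gamma\|x-y\|)^k,\qquad\beta(t)=\int e^{-t^2\omega^2/2}\,|\hat\psi(\omega)|^2\,d\omega.$$
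Here $|\hat\psi|^2$ is a fixed probability density with finite second moment. Hence $1-\beta(t)=\Theta(\min(t^2,1))$.

For $x$ in the cube, a unit vector $v$, and $t\in[0,\sqrt d]$, consider the difference quotient
$$D_i(x,v,t)=\int_0^1\langle\nabla F_i(x+stv),v\rangle\,ds.$$
The covariance formula yields
$$\mathbb ED_i^2=\Theta\big(\min(k\gamma^2,t^{-2})\big)=\Omega(1/d).$$
Also $\mathbb ED_i^4\le d^{O(1)}$, since $2^{O(k)}=d^{O(1)}$.

Let $\mathcal G_i$ be the event that all entries of $G_i$ are at most $d$ in absolute value, and that every unit cell within distance $d^4$ of the origin contains at most $d$ points of $\Pi_i$. It fails with probability $e^{-\Omega(d)}$. By the fourth moment bound, restricting to $\mathcal G_i$ changes $\mathbb ED_i^2$ negligibly.

On $\mathcal G_i$, both $D_i$ and its derivatives in $(x,v,t)$ are at most $d^{O(1)}$, with an exponent independent of $C$. Apply Hoeffding's inequality to $D_i^2\mathbf 1_{\mathcal G_i}$ on a net of size $e^{O(d\log d)}$. For large $C$, with probability $1-e^{-\Omega(d)}$, the average of $D_i^2$ is within a constant factor of its expectation for all $(x,v,t)$. Thus
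$$\|h(x)-h(y)\|=\Theta(c_2)\min\Big(\|x-y\|,\ \frac1{\gamma\sqrt k}\Big).$$
The claim follows from $\|x-y\|\le\sqrt d$.

**Security.** Fix the matrices, and let $Y=(h(X+v_j))_{j\le\ell}$. Poisson processes are translation invariant, so the law of $Y$ given $X$ does not depend on $X$.

Let $Z(X)$ be the set of queries $(i,z)$ whose cell is within $\ell_\infty$-distance 1 of some $\gamma G_i(X+v_j)$. Resample the oracle on $Z(X)$. Then $X$, $Y$ and the new oracle are mutually independent. So the attacker's run with the new oracle has the same law for every source, and its queries are independent of $X$.

The runs with the old and new oracles agree until a query falls in $Z(X)$. Fix $i$, $z$ and $j$. If two independent copies $X,X'$ both make $(i,z)$ relevant through the shift $v_j$, then $\|\gamma G_i(X-X')\|_\infty\le3$. The two runs therefore differ with probability at most
$$\ell T\Big(\sum_{i=1}^M\Pr_{X,X'}\big[\|\gamma G_i(X-X')\|_\infty\le3\big]\Big)^{1/2}.$$

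Now average over the matrices. If $\|X-X'\|>\rho\sqrt d$, the $k$ coordinates of $\gamma G_i(X-X')$ are independent Gaussians with standard deviation at least $3R$. Each lies in $[-3,3]$ with probability at most $1/R$. So each summand has expectation at most $2^{-\kappa}+R^{-k}$. Jensen's inequality, applied to both sources, completes the proof. ∎

*Proof of Theorem 3.6.* Suppose $\delta=o(\rho/\sqrt{\log d})$. Apply Theorem D.1 with $R\to\infty$ slowly enough that its separability is at least $\delta$. The advantage is then negligible for all polynomial $T$ and $\ell$.

Conversely, suppose $\delta\ge c\rho/\sqrt{\log d}$ for a constant $c>0$ and infinitely many $d$. Theorem B.1 also holds relative to an oracle. Apply it with entropy $\lfloor d/3\rfloor$ and $N=\lfloor1/(4\rho)\rfloor$. For large $d$ the resulting radius lies in $[2\rho,5\rho]$, so both sources belong to $\mathcal S(\rho,\kappa)$. The attack has advantage $d^{-O(1)}$, which is not negligible. ∎
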